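# Discounted-to-Dynamic Reduction via One Telescoping Sum, with Applications to Curved Losses and Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modular discounted-to-dynamic reduction of Xie, Zhang, Zhao and Zhou (2026) turns a regret bound on rescaled losses into a dynamic regret bound. We prove it at full strength in a few lines, without auxiliary lemmas, by using the slack in the hypothesis as a potential. Working one round at a time also shortens the applications. One computation handles linear and logistic regression. One theorem, proved from first principles, contains all four of their convergence theorems for clipped and clip-free Adam, under weaker conditions on $(\beta_1,\beta_2)$.

## 1. Introduction

In online learning, a learner picks $x_t\in\mathcal X$ in round $t\in[T]$ and pays $f_t(x_t)$. When the environment drifts, a natural benchmark is a sequence $u_1,\dots,u_T\in\mathcal X$, which gives the *dynamic regret*

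$$\text{D-Reg}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).$$

The analysis of follow-the-regularized-leader (FTRL) is built for a fixed comparator. Applied to the rescaled losses $\beta^{-s}f_s$, it controls the *discounted regret*

$$\mathrm{Reg}_t(u)=\sum_{s=1}^t\beta^{t-s}\big(f_s(x_s)-f_s(u)\big).$$

Ahn et al. (2024) related these two quantities by an identity. From it, Xie et al. (2026, Theorem 1) derived their main theorem, the modular discounted-to-dynamic (D2D) reduction, and applied it to online regression and to Adam (Kingma and Ba, 2015). This paper simplifies that development.

**Result I: The Modular Reduction.** We obtain the same inequality by subtracting two recursions and summing once. The proof also identifies the exact gap in the inequality.

**Result II: Curved Losses and Adam.** We give short proofs of the logistic regression theorem and the four Adam theorems of Xie et al. For both Adam variants, $\beta_1^4\le\beta_2<1$ suffices, with no margin condition and no link between $\beta_2$ and the stabilizer $\nu$. For linear regression, their explicit bound needs a correction, which we supply.

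**Techniques.** The existing proof expands the whole dynamic regret, inserts the hypothesis, and then reorganizes the resulting sums. We first move the entire hypothesis to one side. The resulting slack $S_t\ge0$ enters round $t$ only through $\beta S_{t-1}-S_t$, so nothing needs reorganizing. In the applications, the minimum of the discounted FTRL objective plays a similar role.

**Organization.** Section 2 treats the reduction, Section 3 curved losses, and Section 4 Adam. Section 5 concludes. Related work is in Appendix A and complete proofs are in Appendices B–D.

## 2. Modular Discounted-to-Dynamic Reduction

### 2.1. The Existing Route

Xie et al. start by proving the conversion identity

$$\text{D-Reg}_T=\beta\sum_{t<T}\big(\mathrm{Reg}_t(u_t)-\mathrm{Reg}_t(u_{t+1})\big)+(1-\beta)\sum_{t\le T}\mathrm{Reg}_t(u_t)+\beta\,\mathrm{Reg}_T(u_T).$$

They bound its middle sum by the hypothesis, exchange a double sum, and evaluate a geometric series. They then sum the comparator terms by parts and merge them with the first sum. Finally, they use the hypothesis again to cancel two saved boundary terms. Our proof replaces all of these steps by a single one-round identity.

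### 2.2. Reduction by Telescoping the Slack

**Theorem 1** (Modular D2D reduction; Xie et al., Theorem 1). *Let $\beta\in(0,1]$. Suppose that for all $t\in[T]$ and $u\in\mathcal X$,*

$$\sum_{s=1}^t\beta^{-s}\big(f_s(x_s)-f_s(u)\big)\le\varphi_t(u)+\sum_{s=1}^t\Lambda_s.\tag{1}$$

*Put $F_t(u)=\beta^t\varphi_t(u)+\sum_{s=1}^t\beta^{t-s}f_s(u)$. Then for all $u_1,\dots,u_T\in\mathcal X$,*

$$\begin{aligned}\text{D-Reg}_T\le{}&\beta\varphi_1(u_1)+\sum_{t=1}^T\beta^t\Lambda_t+\beta\sum_{t=1}^{T-1}\big(F_t(u_{t+1})-F_t(u_t)\big)\\&+\beta\sum_{t=1}^{T-1}\beta^t\big(\varphi_{t+1}(u_{t+1})-\varphi_t(u_{t+1})\big).\end{aligned}\tag{2}$$

Let $S_t\ge0$ be $\beta^t$ times the slack in (1) at $u=u_t$, with $S_0=0$. Let $b_t$ be the amount that round $t$ adds to the right side of (2). Appendix B reads off from the definitions that

$$f_t(x_t)-f_t(u_t)=b_t+\beta S_{t-1}-S_t.\tag{3}$$

Since $\beta S_{t-1}\le S_{t-1}$, summing proves the theorem.

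Identity (3) also shows that the two sides of (2) differ by exactly $S_T+(1-\beta)\sum_{t<T}S_t$. The original assumptions $\Lambda_t\ge0$ and $\varphi_t\ge0$ are not needed, and (1) is used only at $u=u_t$.

## 3. Dynamic Regret of Curved Losses

The learner sees $z_t\in\mathbb R^d$, picks $x_t\in\mathbb R^d$, and pays $f_t(x_t)$, where $f_t(x)=\ell(x^\top z_t,y_t)$. Norms are Euclidean. Fix $\beta\in(0,1)$ and $\lambda>0$, and put $Q_0=f_0=\frac\lambda2\|\cdot\|^2$. Both forecasters studied by Xie et al. have the form

$$x_t=\arg\min_x\{\beta Q_{t-1}(x)+h_t(x)\},\qquad Q_t=\beta Q_{t-1}+\hat f_t,$$

$$\hat f_t(x)=f_t(x_t)+\langle\nabla f_t(x_t),x-x_t\rangle+\tfrac12\langle w_t,x-x_t\rangle^2.$$

- **Linear regression (discounted VAW).** Here $\ell(\hat y,y)=\frac12(\hat y-y)^2$, $h_t(x)=\frac12(x^\top z_t)^2$ and $w_t=z_t$. Comparators are arbitrary. Set $\kappa=\frac12\max_ty_t^2$.
- **Logistic regression (discounted AIOLI).** Here $\ell(\hat y,y)=\phi(y\hat y)$ with $\phi(a)=\ln(1+e^{-a})$, and $y_t=\pm1$, $\|z_t\|\le R$, $\|u_t\|\le B$. Set $\kappa=1+BR$, $h_t(x)=\phi(x^\top z_t)+\phi(-x^\top z_t)$ and $w_t=\sqrt{\phi''(y_tx_t^\top z_t)/\kappa}\,z_t$.

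Comparator movement is measured as in Jacobsen and Cutkosky (2024):

$$P_T^\theta=\sum_{t=1}^{T-1}\frac{\sum_{s=0}^t\theta^{t-s}[f_s(u_{t+1})-f_s(u_t)]_+}{\sum_{s=0}^t\theta^{t-s}}.$$

**Theorem 2.** *In both settings, with $\varphi_t=f_0$ in the definition of $F_t$,*

$$\text{D-Reg}_T\le\frac{\beta\lambda}2\|u_1\|^2+\kappa d\ln\Big(1+\frac{\sum_t\beta^{T-t}\|w_t\|^2}{\lambda d}\Big)+\frac{1-\beta}\beta\kappa dT+V,$$

*where $V=\beta\sum_{t<T}(F_t(u_{t+1})-F_t(u_t))\le\frac\theta{1-\theta}P_T^\theta$ for every $\theta\in[\beta,1)$.*

*For logistic regression, a mixture of $O(\log T)$ such forecasters has dynamic regret*

$$O\Big(\kappa d\ln(2+\kappa T)+\sqrt{\kappa dTP_T^{\beta_\star}}\Big)$$

*for any $\beta_\star$ satisfying $\beta_\star=\sqrt{\kappa dT}\big/\big(\sqrt{\kappa dT}+\sqrt{P_T^{\beta_\star}}\big)$.*

Since $\|w_t\|^2\le R^2/\kappa$ in the logistic case, this recovers Theorem 3 of Xie et al.

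For linear regression, their Theorem 2 has $\sum_ty_t^2$ where ours has $T\max_ty_t^2$. That stronger bound fails as printed, as Appendix C.2 shows. The error does not affect Theorem 1. We do not revisit the linear regression ensemble, which they import from Jacobsen and Cutkosky.

## 4. Convergence Conditions for Adam

### 4.1. Setup

We keep the assumptions of Xie et al. The objective $F:\mathbb R^d\to\mathbb R$ is differentiable and obeys the fundamental theorem of calculus along segments. It satisfies $\|\nabla F\|\le G$ and $F(x_0)-\inf F\le F^*$. Stochastic gradients are unbiased, have variance at most $\sigma^2$, and have norm at most $G$. Stationarity is measured by

$$\|\nabla F(x)\|_c=\inf_{y:\ \mathbb Ey=x}\Big\{\|\mathbb E\nabla F(y)\|+c\,\mathbb E\|y-x\|^2\Big\},$$

where the infimum is over random vectors $y$.

Write $\beta=\beta_1\in(0,1)$, $\delta=\sqrt{1-\beta}$ and $H=G+\sigma$. Start from $m_0=0$, $v_0=0$ and $\Delta_1=0$. In round $t$, draw an independent $\tau_t\sim\mathrm{Exp}(1)$, move to $x_t=x_{t-1}+\tau_t\Delta_t$, and query a stochastic gradient $g_t$ there. Then set

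$$m_t=\beta m_{t-1}+g_t,\qquad v_t=\sqrt{\beta_2v_{t-1}^2+(1-\beta_2)\|g_t\|^2},$$

$$A_t=\nu+\gamma\mu(1-\beta^t)+v_t,\qquad\Delta_{t+1}=\Pi_{\mathcal D}\big[-\gamma(1-\beta)m_t/A_t\big],$$

where $\Pi_{\mathcal D}$ is Euclidean projection and $A_0=\nu$. The output $\bar x$ is uniform over the averages $\bar x_t=\frac{1-\beta}{1-\beta^t}\sum_{s=1}^t\beta^{t-s}x_s$, $t\in[T]$.

Given $c,\epsilon>0$, we use the tuning of Xie et al., namely $\gamma=\beta D/\delta$ and:

| Variant | $\mathcal D$ | $D$ | $\mu$ |
|---|---|---|---|
| Clipped | centered ball of radius $D$ | $\delta^2\sqrt{\epsilon/(48c)}$ | $0$ |
| Clip-free | $\mathbb R^d$ | $\delta^2\sqrt{\epsilon/(96c)}$ | $\epsilon/(4D)=\sqrt{6c\epsilon}/\delta^2$ |

### 4.2. One Condition for Both Variants

**Theorem 3.** *Suppose that $\delta\le\epsilon/(16H)$, $\beta_1^4\le\beta_2<1$, $0<\nu\le H$, and*

$$T\ge\max\Big\{\frac{4F^*}{D\epsilon},\ \frac{16H}{\epsilon\delta^2},\ \frac{\ln2}{1-\beta_2}\Big\}.$$

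*Then both variants satisfy $\mathbb E\|\nabla F(\bar x)\|_c\le\epsilon$.*

This contains Theorems 4–7 of Xie et al., constants included. Those theorems require $T\ge CF^*/(D\epsilon)$ with $C=16,\ 32/\sqrt{48},\ 16,\ 32$ respectively, all larger than $4$. Their other hypotheses directly imply ours.

Theorem 3 removes the condition $\beta_2\ge1-\nu/H$ from their Theorems 4 and 6, and the margin condition from their Theorems 5 and 7. For the clip-free variant, it also relaxes $\beta_2\ge\beta_1^2$. For $\epsilon\le H$, taking $\delta=\epsilon/(16H)$ and $\beta_2\in[\beta_1^4,\beta_1]$ gives complexity $O(H^2F^*c^{1/2}\epsilon^{-7/2}+H^3\epsilon^{-3})$, independently of $\nu$.

The original proofs introduce a comparator-variation term through the online-to-non-convex (O2NC) conversion and then cancel it through the D2D reduction. Appendix D tracks the minimum of the FTRL objective, so this term never appears.

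## 5. Conclusion

The modular D2D reduction follows from one recursion for the slack in its hypothesis. Similar one-round arguments yield the regression bounds and a single convergence theorem for both Adam variants. The Adam proof still uses bounded stochastic gradients, and it does not address $\beta_2<\beta_1^4$.

## Appendix A. Related Work

**D2D Reduction.** Theorem 1 is due to Xie et al., and theirs is the only earlier proof of the general statement that we know. The recursion for a discounted sum already underlies the conversion identity of Ahn et al. (2024). Our change is to apply it to the slack instead of the regret. The variation term in (2) comes from Jacobsen and Cutkosky (2024), who obtained it for discounted VAW through mirror descent. Tracking the minimum of the objective is a standard FTRL device; see McMahan (2017).

**Curved Losses.** VAW is due to Vovk (2001) and Azoury and Warmuth (2001). AIOLI, its quadratic lower bound and its stability computation are due to Jézéquel et al. (2020). Appendix C runs that computation directly on the discounted objective. Our proof of the lower bound uses self-concordance in the manner of Bach (2010) and Abeille et al. (2021). The mixture is the one used by Foster et al. (2018) and Xie et al.

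**Convergence of Adam.** Ahn and Cutkosky (2024) treat clipped Adam with $\beta_2=\beta_1^2$ and bounded variance. Pang (2026) treats a bias-corrected version with $\beta_2\ge\beta_1$ and heavy-tailed noise, with and without clipping, and needs no scaling condition on the stabilizer. Liu (2026) obtains a slower rate for Adam with random scaling but neither clipping nor damping. These works assume less about the noise and do not cover the parameter range of Theorem 3. Lemma 2 below adapts the self-confident sum of Auer et al. (2002), and it uses the diameter to pay for a lagging step size in the spirit of Orabona and Pál (2018).

**O2NC Conversion.** The conversion is due to Cutkosky et al. (2023). Exponential scaling and the measure $\|\cdot\|_c$ are due to Zhang and Cutkosky (2024). Lemma 3 re-derives the parts of their argument that we need. Ahn et al. (2025) prove a similar variance bound.

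## Appendix B. Omitted Details for Section 2

**Proof of Theorem 1.** Put

$$L_t=\sum_{s=1}^t\beta^{t-s}\big(f_s(x_s)-\beta^s\Lambda_s\big),\qquad S_t=F_t(u_t)-L_t,$$

with $\varphi_0=F_0=0$, $L_0=S_0=0$ and $u_0=u_1$. Multiplying (1) by $\beta^t$ gives $S_t\ge0$. By the definitions of $L_t$ and $F_t$,

$$\begin{aligned}f_t(x_t)&=L_t-\beta L_{t-1}+\beta^t\Lambda_t,\\ f_t(u_t)&=F_t(u_t)-\beta F_{t-1}(u_t)-\beta^t(\varphi_t-\varphi_{t-1})(u_t).\end{aligned}$$

Subtracting gives

$$f_t(x_t)-f_t(u_t)=\underbrace{\beta^t\Lambda_t+\beta\big(F_{t-1}(u_t)-F_{t-1}(u_{t-1})\big)+\beta^t(\varphi_t-\varphi_{t-1})(u_t)}_{b_t}+\beta S_{t-1}-S_t.$$

The $b_t$ sum to the right side of (2), and $\sum_t(\beta S_{t-1}-S_t)\le\sum_t(S_{t-1}-S_t)=-S_T\le0$. ∎

## Appendix C. Omitted Details for Section 3

### C.1. Proof of Theorem 2

**Surrogates.** We first show that $\hat f_t(u)\le f_t(u)$ for every admissible comparator $u$. For the squared loss, $\hat f_t=f_t$.

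For the logistic loss, put $a=y_tu^\top z_t$, $b=y_tx_t^\top z_t$ and $C=BR\ge|a|$. The function $\phi''$ is even, decreases on $[0,\infty)$, and satisfies $|(\ln\phi'')'|\le1$. For $r\in[0,1]$ we have $|b+r(a-b)|\le|b|+rC$, so

$$\phi''(b+r(a-b))\ge e^{-rC}\phi''(b)\ge(1-r)^C\phi''(b).$$

Taylor's formula now gives the required inequality:

$$\phi(a)-\phi(b)-\phi'(b)(a-b)\ge\phi''(b)(a-b)^2\int_0^1(1-r)^{1+C}dr\ge\frac{\phi''(b)(a-b)^2}{2\kappa}.$$

**One round.** The quadratic $Q_t$ has Hessian $M_t=\beta M_{t-1}+w_tw_t^\top$, where $M_0=\lambda I$. Put $q_t=\min Q_t$, $g=\nabla f_t(x_t)$ and $p=\nabla h_t(x_t)$. At $x_t$, the gradients of $\beta Q_{t-1}$ and $Q_t$ are $-p$ and $g-p$. Completing both squares and using $\beta M_{t-1}\preceq M_t$,

$$\begin{aligned}f_t(x_t)-q_t+\beta q_{t-1}&=\tfrac12(g-p)^\top M_t^{-1}(g-p)-\tfrac12p^\top(\beta M_{t-1})^{-1}p\\&\le\tfrac12g^\top M_t^{-1}(g-2p)\le\kappa\,w_t^\top M_t^{-1}w_t.\end{aligned}$$

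We check the last step for each loss.

- For the squared loss, $\frac12g^\top M_t^{-1}(g-2p)=\frac12\big(y_t^2-(x_t^\top z_t)^2\big)z_t^\top M_t^{-1}z_t$.
- For the logistic loss, this quantity is at most $g^\top M_t^{-1}(g-p)$. Here $g=\phi'(b)y_tz_t$, $g-p=\phi'(-b)y_tz_t$, and $\phi'(b)\phi'(-b)=\phi''(b)$.

**Use D2D reduction.** Define $\Lambda_t$ by $\beta^t\Lambda_t=\kappa w_t^\top M_t^{-1}w_t$. Unrolling the one-round inequality from $q_0=0$ gives $L_t\le q_t\le Q_t(u_t)\le F_t(u_t)$, with $L_t$ as in Appendix B. This is (1) at $u_t$, so (2) holds with $\varphi_t=f_0$. The matrix determinant lemma gives

$$w_t^\top M_t^{-1}w_t=1-\frac{\det(\beta M_{t-1})}{\det M_t}\le\ln\frac{\det M_t}{\det M_{t-1}}+d\ln\frac1\beta.$$

Sum over $t$, and use $\ln(1/\beta)\le(1-\beta)/\beta$ and $(\det M_T)^{1/d}\le\operatorname{tr}M_T/d\le\lambda+\frac1d\sum_t\beta^{T-t}\|w_t\|^2$. This proves the regret bound.

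To bound $V$, take positive parts of the loss differences, increase $\beta$ to $\theta$, and use $\sum_{s=0}^t\theta^{t-s}\le1/(1-\theta)$.

**Mixture.** Take $\lambda=B^{-2}$ and run one forecaster for each value $\beta/(1-\beta)=2^i$, $-1\le i\le\lceil\log_2T\rceil$. Let $N$ be their number. A prediction $\hat y$ assigns probability $e^{-\ell(\hat y,y)}$ to the label $y$. Predict the logit of the Bayesian mixture with uniform prior. The mixture's likelihood is the average of the $N$ likelihoods, so its total loss exceeds that of any member by at most $\ln N$.

Given $\eta=\theta/(1-\theta)\ge\frac12$, compare with the largest grid value $2^i\le\eta$. It satisfies $2^{-i}\le2/\eta+1/T$, so the regret is at most

$$\ln N+\tfrac12+\kappa d\big(1+\ln(1+B^2R^2T)\big)+\eta P_T^\theta+2\kappa dT/\eta.$$

If $P_T^{\beta_\star}=0$, then $P_T^\theta=0$ for all $\theta$, and we let $\theta\to1$. Otherwise take $\theta=\beta_\star$, so that $\eta^2=\kappa dT/P_T^\theta$. This choice is allowed because $P_T^\theta\le T\max\{2BR,\frac12\}\le2\kappa T$. The last two terms then sum to $3\sqrt{\kappa dTP_T^{\beta_\star}}$. ∎

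### C.2. The Correction for Linear Regression

Take $d=\lambda=1$, $\beta=0.9$, $(z_1,y_1)=(10,1)$, and $(z_t,y_t)=(0,0)$ for $t>1$. Let $u_t=0.1$ for all $t$. Discounted VAW plays $x_1=0$, so its regret is $1/2$. The bound in Theorem 2 of Xie et al. equals

$$0.0045+\tfrac12\ln\big(1+100\cdot0.9^{T-1}\big)+\tfrac1{18},$$

which is below $0.07$ for large $T$. The failure comes from the weighted log-determinant inequality that they quote from Jacobsen and Cutkosky (2024, Lemma G.2), which the same example refutes. Under discounting, increments of $\ln\det M_t$ can be negative, so their weights cannot be replaced by the largest weight.

## Appendix D. Omitted Details for Section 4

Assume the hypotheses of Theorem 3. Since $\|\nabla F(x)\|_c\le G$ always, we may assume $\epsilon<G$. Then $\delta\le1/16$ and $\delta^2T\ge16$. From $\beta_2\ge\beta^4\ge1-4\delta^2$ we get

$$v_t\le G,\qquad\beta^2v_{t-1}\le v_t\le v_{t-1}+2\delta G.\tag{4}$$

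In the clipped case, $\|\Delta_t\|\le D$. In the clip-free case, $\|\Delta_t\|\le G/\mu$, because $(1-\beta)\|m_t\|\le(1-\beta^t)G$. In particular, all expectations below are finite. Sums over $t$ run over $[T]$. Define

$$r_t=\Delta_t-\Delta_{t+1},\qquad e_t=\langle g_t,r_t\rangle-\frac{A_{t-1}}{2D\delta}\|r_t\|^2.$$

### D.1. Key Lemmas

**Lemma 1** (Telescoping). *On every sample path,*

$$\sum_t\Big[\langle g_t,\Delta_t\rangle+\delta^2D\|m_t\|+\frac{\mu-\delta G/D}2\|\Delta_{t+1}\|^2\Big]\le DT\Big(2\delta H+\frac{\mu D}2\Big)+\sum_te_t.$$

*Proof.* Put $a_t=A_t/(\beta D\delta)$ and $Q_t(\Delta)=\langle m_t,\Delta\rangle+\frac{a_t}2\|\Delta\|^2$. Since $\gamma(1-\beta)=\beta D\delta$, the point $\Delta_{t+1}$ minimizes $Q_t$ over $\mathcal D$. Let $q_t\le0$ be the minimum value, so $q_0=0$. We have $Q_t=\beta Q_{t-1}+\langle g_t,\cdot\rangle+\frac{k_t}2\|\cdot\|^2$, where by (4)

$$k_t=a_t-\beta a_{t-1}=\mu+\frac{\delta^2\nu+v_t-\beta v_{t-1}}{\beta D\delta}\ge\mu-\frac{\delta G}D.$$

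Strong convexity gives $Q_{t-1}(\Delta_{t+1})\ge q_{t-1}+\frac{a_{t-1}}2\|r_t\|^2$. Evaluating the recursion at $\Delta_{t+1}$ therefore yields

$$\langle g_t,\Delta_t\rangle+\frac{k_t}2\|\Delta_{t+1}\|^2\le q_t-\beta q_{t-1}+e_t.$$

Now $\sum_t(q_t-\beta q_{t-1})=\delta^2\sum_tq_t+\beta q_T\le\delta^2\sum_tq_t$. Finally, evaluate $Q_t$ at a vector of length $D$ opposite to $m_t$, and use $A_t\le2H+\gamma\mu$:

$$\delta^2q_t\le-\delta^2D\|m_t\|+\frac{D\delta A_t}{2\beta}\le-\delta^2D\|m_t\|+D\Big(2\delta H+\frac{\mu D}2\Big).\qquad∎$$

**Lemma 2** (Stability). *On every sample path, $\sum_te_t\le7\delta GDT$.*

*Proof.* Put $\rho_t=\|g_t\|^2/v_t$. If $v_t=0$, then $g_t=0$ and $v_{t-1}=0$, and we set $\rho_t=0$. The recursion for $v_t$ reads $\|g_t\|^2=v_t^2+\frac{\beta_2}{1-\beta_2}(v_t^2-v_{t-1}^2)$. Since $v_t^2-v_{t-1}^2\le2v_t(v_t-v_{t-1})$,

$$\sum_t\rho_t\le\sum_t\Big(v_t+\frac{2\beta_2(v_t-v_{t-1})}{1-\beta_2}\Big)\le GT+\frac{2G}{1-\beta_2}\le\Big(1+\frac2{\ln2}\Big)GT\le4GT.$$

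Young's inequality gives

$$e_t\le\frac{D\delta}2\rho_t+\frac{v_t-A_{t-1}}{2D\delta}\|r_t\|^2.\tag{5}$$

The first terms of (5) are nonnegative and sum to at most $2\delta GDT$.

*Clipped case.* We have $\|r_t\|\le2D$ and $v_t-A_{t-1}\le v_t-\beta^2v_{t-1}$, and the latter is nonnegative by (4). So the second terms of (5) sum to at most

$$\frac{2D}\delta\sum_t(v_t-\beta^2v_{t-1})\le\frac{2D}\delta(2\delta^2GT+G)\le5\delta GDT.$$

*Clip-free case.* Here $\gamma\mu=\beta\epsilon/(4\delta)\ge4\beta G$. If $t-1\ge1/\delta$, then $\beta^{t-1}\le e^{-\delta}\le1/(1+\delta)$, and hence $\gamma\mu(1-\beta^{t-1})\ge2\delta G$. By (4), $A_{t-1}\ge v_t$, so the second term of (5) is nonpositive.

At most $2/\delta$ rounds remain. In each, $e_t\le G\|r_t\|\le2G^2/\mu=8G^2D/\epsilon$. Together they contribute at most $16G^2D/(\epsilon\delta)\le\delta GDT$. ∎

**Lemma 3** (O2NC conversion). *We have $\sum_t\mathbb E\langle g_t,\Delta_t\rangle\ge-F^*$ and*

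$$\mathbb E\|\nabla F(\bar x)\|_c\le\frac{\delta^2}T\sum_t\mathbb E\|m_t\|+\sigma\delta+\frac G{\delta^2T}+\frac{4c}{\delta^4T}\sum_t\mathbb E\|\Delta_t\|^2.$$

*Proof.* The tail function of $\tau\sim\mathrm{Exp}(1)$ equals its density. For fixed $x$ and $\Delta$, Fubini's theorem thus gives

$$\mathbb E[F(x+\tau\Delta)-F(x)]=\int_0^\infty e^{-r}\langle\nabla F(x+r\Delta),\Delta\rangle\,dr=\mathbb E\langle\nabla F(x+\tau\Delta),\Delta\rangle.$$

By conditioning on the past and unbiasedness, $\sum_t\mathbb E\langle g_t,\Delta_t\rangle=\mathbb EF(x_T)-F(x_0)\ge-F^*$.

For the second claim, let $K$ be independent of the run, with $\Pr(K=k)=\delta^2\beta^k$ for $k\ge0$. Given the run, let $y$ have the law of $x_{t-K}$ conditioned on $K<t$. Its mean is $\bar x_t$, so we may use it in the definition of $\|\nabla F(\bar x_t)\|_c$.

*Gradient term.* We have $(1-\beta^t)\mathbb E_y\nabla F(y)=\delta^2(m_t-n_t)$, where $n_t=\sum_{s\le t}\beta^{t-s}(g_s-\nabla F(x_s))$. Hence

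$$\|\mathbb E_y\nabla F(y)\|\le\delta^2\|m_t\|+\delta^2\|n_t\|+\beta^tG.$$

Orthogonality of martingale differences gives $\mathbb E\|n_t\|^2\le\sigma^2/(1-\beta^2)\le\sigma^2/\delta^2$. Also $\sum_t\beta^t\le\delta^{-2}$. Averaging over $t$ gives the first three terms.

*Variance term.* Put $\psi_t(k)=k\sum_{t-k<i\le t}\|\tau_i\Delta_i\|^2$, where terms with $i\le0$ are zero. Then

$$\mathbb E_y\|y-\bar x_t\|^2\le\mathbb E_y\|y-x_t\|^2\le\mathbb E_K[\psi_t(K)\mid K<t]\le\mathbb E_K\psi_t(K).$$

The first step holds because the mean minimizes squared distance, the second is Cauchy–Schwarz, and the third holds because $\psi_t$ is nondecreasing. Each index $i$ lies in at most $k$ of the windows $(t-k,t]$, so $\sum_t\psi_t(k)\le k^2\sum_t\|\tau_t\Delta_t\|^2$. Conclude with $\mathbb EK^2=\beta(1+\beta)/\delta^4\le2/\delta^4$ and $\mathbb E\|\tau_t\Delta_t\|^2=2\mathbb E\|\Delta_t\|^2$. ∎

### D.2. Proof of Theorem 3

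Let $W=\frac1{D^2T}\sum_t\mathbb E\|\Delta_{t+1}\|^2$. Since $\Delta_1=0$, we have $\sum_t\mathbb E\|\Delta_t\|^2\le D^2TW$. Take expectations in Lemma 1, divide by $DT$, and apply Lemmas 2 and 3:

$$\mathbb E\|\nabla F(\bar x)\|_c\le\underbrace{\frac{F^*}{DT}}_{\le4\epsilon/16}+\underbrace{9\delta H}_{\le9\epsilon/16}+\underbrace{\sigma\delta+\frac G{\delta^2T}}_{\le\epsilon/16}+\Big[\frac{\mu D}2+\Big(\frac{4cD^2}{\delta^4}+\frac{\delta G}2-\frac{\mu D}2\Big)W\Big].$$

The third estimate holds because $\delta$ and $1/(\delta^2T)$ are both at most $\epsilon/(16H)$. It remains to bound the bracket by $\epsilon/8$.

- In the clipped case, $\mu=0$ and $W\le1$. The bracket is at most $\epsilon/12+\epsilon/32<\epsilon/8$.
- In the clip-free case, $\mu D/2=\epsilon/8$. The coefficient of $W$ is at most $\epsilon/24+\epsilon/32-\epsilon/8<0$.

In both cases the total is at most $\epsilon$. ∎
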